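\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{How much exploration is enough? Sharp Consistency Thresholds for Delayed Nonparametric Bandits with Randomized Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized allocation with histogram or kernel estimates is known to be strongly consistent under delayed rewards when it explores enough to estimate every arm uniformly. We show that much less exploration is needed, and we give necessary and sufficient conditions for the two strategies of Arya and Yang. Let $\{\pi_m\}$ and $\{h_m\}$ be the exploration and bandwidth sequences, both updated when a reward is observed. Under regularity conditions on the delays and bandwidths, the strategy with nested histograms is strongly consistent if and only if $\sum_m\pi_mh_m^d=\infty$. With kernel estimates or gradually refined histograms, at the usual bandwidths, the criterion is $\sum_m\pi_m=\infty$, which involves neither the bandwidth nor the dimension. For kernel estimates we also find the critical rate of exploration when the bandwidth is small or the delays grow polynomially. Parallel criteria hold when the exploration sequence is updated at every time point. For arbitrary delays, we weaken the known sufficient conditions for uniform consistency of both estimates.
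\end{abstract}

\section{Introduction}

Many decisions are made for one individual at a time, with the help of covariates, and are judged by an outcome that arrives much later. A physician, for instance, may assign hundreds of treatments before learning how the first one worked. A simple rule for such problems estimates the mean outcome of each treatment nonparametrically, usually gives the treatment that looks best, and occasionally gives a random one. Each random assignment has a cost for the patient who receives it, so it is natural to ask how few of them are needed.

\citet{AY2} studied two rules of this kind. Strategy $\eta_1$ lowers its exploration probability at every time point, and strategy $\eta_2$ lowers it only when a reward arrives. They proved strong consistency of both by showing that the exploratory pulls alone give uniformly consistent estimates of all the mean reward functions. That argument needs a growing number of exploratory pulls in every estimation window.

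In this work we take the greedy pulls into account as well. A single exploratory pull of a good arm has a fixed positive chance of making a good arm the greedy choice nearby. Greedy pulls then supply the data that keep it in use. If the estimation windows overlap, these data also improve the estimates at neighboring covariates, and the good arm spreads. We bound the extent of this spread from both sides, and obtain necessary and sufficient conditions for strong consistency, without changing either strategy.

As an example, take identically distributed delays and kernel estimates with bandwidth $h_m=m^{-1/(d+2)}$ in dimension $d$. For $d\ge2$, no exploration sequence satisfies the kernel condition of \citet{AY2}. We show that both strategies are strongly consistent exactly when $\sum_m\pi_m=\infty$. Thus one may take $\pi_m$ of order $1/(m\log m)$, which makes only $O(\log\log n)$ exploratory pulls in $n$ rounds. To our knowledge, these criteria are new even when there are no delays.

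\section{Setup and related literature}

There are $\ell\ge2$ arms. In round $j$ a covariate $X_j\in[0,1]^d$ is revealed and an arm $I_j$ is pulled. If $I_j=i$, the reward is
\[
Y_j=f_i(X_j)+\epsilon_j .
\]
It is observed at time $t_j=j+d_j$, where $d_j\in[0,\infty]$. The covariates are i.i.d.\ with law $P_X$, and the errors are independent with mean zero. The three sequences $\{X_j\}$, $\{\epsilon_j\}$ and $\{d_j\}$ are independent of one another. We write $\tau_n=\sum_{j\le n}\one\{t_j\le n\}$ and $f^*=\max_if_i$, and we let $G(x)=\{i:f_i(x)=f^*(x)\}$ be the set of optimal arms at $x$. Performance is measured by
\[
R_n=\frac{\sum_{j=1}^nf_{I_j}(X_j)}{\sum_{j=1}^nf^*(X_j)} .
\]
Given $P_X$ and the law of the delays, a strategy is \emph{strongly consistent} if $R_n\to1$ a.s.\ for all mean functions and error laws satisfying Assumptions \ref{a:mean} and \ref{a:error} below.

Nonparametric randomized allocation goes back to \citet{YZ}. Kernel estimates were treated by \citet{QY}, and delays were introduced by \citet{AY1}. The closest results are Theorems 2 and 3 of \citet{AY2}. If the delays are independent and $\E\tau_n=\Omega(q(n))$, they give strong consistency of $\eta_2$ when
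\begin{equation}\label{eq:old}
\frac{q(n)h_{q(n)}^{d}\pi_{q(n)}^2}{\log n}\to\infty\quad\text{(histogram)},\qquad
\frac{q(n)h_{q(n)}^{2d}\pi_{q(n)}^4}{\log n}\to\infty\quad\text{(kernel)},
\end{equation}
and of $\eta_1$ when the same conditions hold with $\pi_n$ in place of $\pi_{q(n)}$.\footnote{Their Theorem 2 displays $h_{q(n)}^2$. We quote the condition with $h_{q(n)}^d$, which is the one used in its proof.} More recently, \citet{AS} studied randomized allocation with weighted kernel ridge regression and no delays. In a finite-dimensional function space their estimator is consistent if $n\pi_n\to\infty$. These works give sufficient conditions, obtained by estimating all the arms consistently.

Other algorithms have guarantees of a different kind. Without delays, \citet{PR} obtain minimax regret rates under H\"older smoothness, and \citet{BHJ} construct universally consistent rules. Regret under delays has been bounded for finitely many arms \citep{JGS,LSKM}, for contextual bandits with function approximation \citep{LECM}, and for Lipschitz bandits \citep{LCH}. As in \citet{LSKM}, we measure the length of a delay by a quantile. Our results are also related to work on purely greedy allocation. It can succeed in linear models with diverse covariates \citep{BBK}, whereas \citet{SXZ} show that it typically fails in discretized Lipschitz contextual bandits. The observation that a good arm has a positive chance of never looking bad was used by \citet{BHJK} for bandits with many arms, and Step 3 in the proof of Lemma \ref{l:route} is a local version of that idea.

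\section{The strategies}

Let $\{\pi_m\}$ and $\{h_m\}$ be nonincreasing sequences in $(0,1]$ that tend to zero, with $(\ell-1)\pi_1<1$. Put $\pi_0=\pi_1$ and $h_0=h_1$. The decision in round $n$ uses the $\tau_{n-1}$ rewards observed so far, the bandwidth $h_{\tau_{n-1}}$, and the exploration probability
\[
p_n=\pi_n\ \text{ for strategy }\eta_1,\qquad p_n=\pi_{\tau_{n-1}}\ \text{ for strategy }\eta_2 .
\]

\subsection{Algorithms}

The following are the algorithms of \citet{AY2}.
\begin{enumerate}[Step 1.]
\item \textbf{Initialize.} Pull the arms cyclically until the first time $m_0$ at which every arm has an observed reward.
\item \textbf{Estimate.} In round $n>m_0$, with the weights $w_n$ specified below, compute
\[
\hat f_{i,n}(x)=\frac{\sum_{j:\,t_j\le n-1,\,I_j=i}w_n(x,X_j)Y_j}{\sum_{j:\,t_j\le n-1,\,I_j=i}w_n(x,X_j)},\qquad \hat i_n(x)=\arg\max_i\hat f_{i,n}(x).
\]
\item \textbf{Select and pull.} Pull each arm other than $\hat i_n(X_n)$ with probability $p_n$, and pull $\hat i_n(X_n)$ otherwise.
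\item \textbf{Repeat.} Record the rewards that have arrived and return to Step 2.
\end{enumerate}
We set $0/0=0$ and break ties in favor of the smallest index. These two conventions are used only in the proofs of necessity.

Write $\|\cdot\|$ for the maximum norm and $B(x,r)$ for its closed balls. All cubes have sides parallel to the axes. For the \emph{histogram method}, each $1/h_m$ is an integer, $V_n(x)$ is the cell containing $x$ in the partition of $[0,1]^d$ into cubes of side $h_{\tau_{n-1}}$, and $w_n(x,y)=\one\{y\in V_n(x)\}$. Here we put $w_0=L=1$. For \emph{kernel regression}, $K$ is a measurable function with
\[
c_3\one\{\|u\|\le L_1\}\le K(u)\le c_4\one\{\|u\|\le L\}
\]
for positive constants $c_3,c_4,L_1,L$. Here we put $w_n(x,y)=K((x-y)/h_{\tau_{n-1}})/c_4$, $V_n(x)=B(x,L_1h_{\tau_{n-1}})$ and $w_0=c_3/c_4$. In both cases $w_n(x,y)$ lies in $[0,1]$, is at least $w_0$ for $y\in V_n(x)$, and vanishes for $\|x-y\|>Lh_{\tau_{n-1}}$.

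We generate Step 3 from i.i.d.\ uniform variables $U_n$ on $(0,1)$, independent of the covariates, errors and delays. Suppose that $n>m_0$ and $\ell p_n\le1$, which is the case for all large $n$ in every result below. If $(i-1)p_n<U_n\le ip_n$ for some $i\le\ell$, we set $I_n=i$ and call round $n$ a \emph{forced pull} of arm $i$. If $U_n>\ell p_n$, we set $I_n=\hat i_n(X_n)$. This has the required distribution. Finally, let
\begin{gather*}
N_{i,n}(A)=\#\{j:t_j\le n-1,\ I_j=i,\ X_j\in A\},\qquad \cF_n=\sigma(X_j,\epsilon_j,d_j,U_j:j\le n),\\
\cG=\cG_0=\sigma(X_j,d_j,U_j:j\ge1),\qquad \cG_m=\cG\vee\sigma(\epsilon_1,\dots,\epsilon_m).
\end{gather*}
The forced pulls are $\cG$-measurable, and $I_j$ is $\cG_{j-1}$-measurable.

\section{Consistency of the strategies}

The first three assumptions are also made by \citet{AY2}.

\begin{assumption}\label{a:mean}
Each $f_i$ is continuous and nonnegative, and $\E f^*(X_1)>0$.
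\end{assumption}
\begin{assumption}\label{a:design}
$P_X$ has a density on $[0,1]^d$ with values in $[\underline c,\bar c]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{a:error}
For some $v,c>0$, we have $\E|\epsilon_j|^m\le m!\,v^2c^{m-2}/2$ for all $j$ and all integers $m\ge2$.
\end{assumption}

The symbols $\lesssim$ and $\asymp$ hide nonrandom positive constants. Between random sequences, they are meant to hold a.s.\ for all large indices. A positive sequence $\{a_n\}$ is \emph{regular} if $a_k\asymp a_n$ uniformly over $n\le k\le2n$. Products of powers and logarithms are regular. Put
\[
\theta_n=P(d_n<\infty),\qquad q(n)=\Big\lceil\sum_{j\le n}\theta_j\Big\rceil,\qquad b_n=h_{q(n)} .
\]

\begin{assumption}\label{a:delay}
The delays are independent and $\{\theta_n\}$ is regular. There is a regular sequence of positive integers $D_n=o(n)$ with $P(d_n\le D_n)\ge\theta_n/2$.
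\end{assumption}
\begin{assumption}\label{a:band}
The sequence $\{h_m\}$ is regular, and $n\theta_nb_n^d/\log n\to\infty$.
\end{assumption}

Assumption \ref{a:delay} allows the delays to grow and the fraction of observed rewards to vanish. It holds for all i.i.d.\ delays with $P(d_1<\infty)>0$, in which case Assumption \ref{a:band} asks for a regular $\{h_n\}$ with $nh_n^d/\log n\to\infty$. Neither assumption involves $\{\pi_m\}$, and both are dropped in Section \ref{s:arb}.

We call round $n$ \emph{timely} if $d_n\le D_n$. A timely forced pull of arm $i$ is a \emph{seed} of arm $i$. For a nonrandom sequence $r=\{r_n\}$ in $(0,1]$, define
\[
\Lambda_n=D_n+\frac{\log(n+1)}{\theta_nb_n^d},\qquad S(r)=\sum_{n\ge1}\theta_np_nr_n^d .
\]
Thus $\Lambda_n$ is the order of the time needed to collect $\log n$ new rewards in one window. The series $S(r)$ measures the total volume reached by the seeds if a seed in round $n$ spreads to distance $r_n$.

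The next two lemmas are proved in Appendix \ref{app:basic}. The first is a standard self-normalized bound, of the type studied by \citet{dlP}.

\begin{lemma}\label{l:conc}
Suppose Assumption \ref{a:error} holds. Let $a_j\in[0,1]$, $m<j\le n$, be $\cG_{j-1}$-measurable, and put $\kappa(\delta)=\delta^2/(2v^2+2c\delta)$. For $\delta,k>0$ and either choice of sign,
\[
P\Big(\pm\sum_ja_j\epsilon_j>\delta\sum_ja_j,\ \ \sum_ja_j\ge k\ \Big|\ \cG_m\Big)\le e^{-\kappa(\delta)k}.
\]
\end{lemma}

\begin{lemma}\label{l:delay}
Suppose Assumptions \ref{a:design}, \ref{a:delay} and \ref{a:band} hold.
\begin{enumerate}[a)]
\item The sequences $q(n)$, $b_n$ and $\Lambda_n$ are regular, and $\Lambda_n$ and $b_n^{-d}$ are $o(n)$. Also $m_0<\infty$ a.s., $\tau_{n-1}\asymp q(n)$ and $h_{\tau_{n-1}}\asymp b_n$.
\item For $\eta_2$, almost surely, $S(1)=\infty$ if and only if $\sum_m\pi_m=\infty$, and $S(b)=\infty$ if and only if $\sum_m\pi_mh_m^d=\infty$. If $\{\pi_m\}$ is regular, then $p_n\asymp\pi_{q(n)}$.
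\item Suppose $S(r)=\infty$ a.s. Let $E_s\subset[0,1]^d$ be cubes determined by the delays, with volume $\gtrsim r_s^d$. Then a.s.\ each arm has infinitely many seeds $s$ with $X_s\in E_s$.
\end{enumerate}
\end{lemma}

By uniform continuity, $\hat f_{i,n}(x)-f_i(x)$ differs from the weighted average of the errors by a term that tends to zero uniformly over the points with positive total weight. Apply Lemma \ref{l:conc} with $\delta/2$ and $a_j=w_n(X_n,X_j)\one\{t_j\le n-1,I_j=i\}$, and put $C_\delta=2/(w_0\kappa(\delta/2))$. The Borel--Cantelli lemma shows that a.s., for all large $n$ and all $i$,
\begin{equation}\label{eq:acc}
N_{i,n}(V_n(X_n))\ge C_\delta\log n\quad\Longrightarrow\quad|\hat f_{i,n}(X_n)-f_i(X_n)|\le\delta .
\end{equation}

Our first theorem replaces uniform consistency for all the arms by a pointwise condition on one optimal arm.

\begin{theorem}\label{t:general}
Suppose Assumptions \ref{a:mean}--\ref{a:band} hold, and that for almost every $x$,
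\begin{equation}\label{eq:local}
\max_{i\in G(x)}\frac{N_{i,n}(V_n(x))}{\log n}\to\infty\quad\text{a.s.}
\end{equation}
Then $R_n\to1$ a.s., for either strategy and either estimator.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

We verify \eqref{eq:local} by following a good arm from a seed to $x$. For an integer $M\ge1$, write $s^+=s+M\lceil\Lambda_s\rceil$. Given a seed $s$, let $u_0=s$ and $u_{g+1}=u_g^+$, and call the rounds in $(u_g,u_{g+1}]$ \emph{stage} $g$. Since $\Lambda_n=o(n)$, we have $u_{g+2}\le2u_g$ for all $g$ once $s$ is large.

\begin{definition}
An $(M,\zeta)$-\emph{route} from the seed $s$ to $x$ consists of $A_{-1}=\{X_s\}$ and $\cG$-measurable cubes $A_g\subset[0,1]^d$, $g\ge0$, of side at least $\zeta b_{u_g}$, such that for every round $n$ of stage $g$,
\begin{enumerate}
\item[(R1)] $A_{g-1}\cup A_g\subset V_n(y)$ for all $y\in A_g$;
\item[(R2)] $A_{g-1}\subset V_n(x)$, provided that $g$ is large enough.
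\end{enumerate}
\end{definition}

\begin{lemma}\label{l:route}
Suppose Assumptions \ref{a:mean}--\ref{a:band} hold, and let $x\in(0,1)^d$ and $\zeta>0$. Suppose that for every $M\ge1$ and $\varrho>0$, a.s.\ each arm has infinitely many seeds with an $(M,\zeta)$-route to $x$ that lies in $B(x,\varrho)$. Then \eqref{eq:local} holds at $x$.
\end{lemma}

For the converse we need to limit the spread. A \emph{chain} is a sequence of rounds $j_0<\dots<j_k$ with finite delays, such that $t_{j_{l-1}}\le j_l-1$ and $w_{j_l}(X_{j_l},X_{j_{l-1}})>0$ for $1\le l\le k$.

\begin{lemma}\label{l:fail}
Under Assumptions \ref{a:design}, \ref{a:delay} and \ref{a:band}, a strategy is not strongly consistent in either of the following cases.
\begin{enumerate}[a)]
\item $S(1)<\infty$ a.s.
\item $S(r)<\infty$ a.s., where $r_n\downarrow0$ and $b_n\lesssim r_n$, and the following holds. There are a constant $K_0$ and events $H_N$, $N=2,4,8,\dots$, determined by the delays and $\{X_j:j>N\}$, such that $P(H_N)\to1$ and, on $H_N$, every chain with $j_0>N$ satisfies $\|X_{j_k}-X_{j_0}\|\le K_0r_{j_0}$.
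\end{enumerate}
\end{lemma}

Lemmas \ref{l:route} and \ref{l:fail} are proved in Appendices \ref{app:route} and \ref{app:fail}.

\subsection{Histogram method}

For histograms the answer depends on how the partition is refined. We call $\{h_m\}$ \emph{nested} if $h_m/h_{m+1}$ is always an integer, as for dyadic partitions. We call it \emph{gradual} if $1/h_{m+1}-1/h_m\in\{0,1\}$ and each value $h_m$ occurs $\gtrsim mh_m$ times in the sequence. For example, $1/\lceil m^\alpha\rceil$ with $0<\alpha<1$ and $1/\lceil\log(m+1)\rceil$ are gradual.

\begin{theorem}\label{t:hist}
Suppose Assumptions \ref{a:mean}--\ref{a:band} hold and the histogram method is used.
\begin{enumerate}[a)]
\item Let $\{h_m\}$ be nested. Then $\eta_1$ is strongly consistent if and only if $\sum_n\theta_n\pi_nb_n^d=\infty$, and $\eta_2$ is strongly consistent if and only if $\sum_m\pi_mh_m^d=\infty$.
\item Let $\{h_m\}$ be gradual, and suppose that
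\begin{equation}\label{eq:gradual}
\E(\tau_n-\tau_{n-1})=O(\theta_n)\qquad\text{and}\qquad\theta_n\Lambda_n=o(q(n)b_n).
\end{equation}
Then $\eta_1$ is strongly consistent if and only if $\sum_n\theta_n\pi_n=\infty$, and $\eta_2$ is strongly consistent if and only if $\sum_m\pi_m=\infty$.
\end{enumerate}
\end{theorem}

For i.i.d.\ delays, \eqref{eq:gradual} reduces to $nh_n^{d+1}/\log n\to\infty$.

\begin{proof}
By Lemma \ref{l:delay}b), the criteria say that $S(b)=\infty$ in a) and that $S(1)=\infty$ in b). For sufficiency we fix $x\in(0,1)^d$ and construct the routes required by Lemma \ref{l:route}, after which Theorem \ref{t:general} applies. Let $2\xi$ be the distance from $x$ to the boundary, and assume without loss of generality that $\varrho\le\xi$.

Given a late seed $s$, it is enough to choose, $\cG$-measurably and for each $n>s$, a cell $W_n\subset B(x,\varrho)$ of the partition used in round $n$, so that
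\begin{enumerate}[(i)]
\item $X_s\in W_n$ during stage $0$, and $W_n=V_n(x)$ for all large $n$;
\item $\bigcap_{u_g<n\le u_{g+2}}W_n$ contains a cube $A_g$ of side $\zeta b_{u_g}$, where $\zeta$ does not depend on $M$ or $\varrho$.
\end{enumerate}
Indeed, for $n$ in stage $g$ and $y\in A_g$ we then have $A_{g-1}\cup A_g\subset W_n=V_n(y)$. This gives (R1) and (R2).

a) Suppose $S(b)=\infty$. By Lemma \ref{l:delay}c), each arm has infinitely many seeds with $X_s\in V_{2s}(x)$. For such a seed take $W_n=V_n(x)$. These cells decrease with $n$, so (i) holds. The intersection in (ii) contains $V_{2u_g}(x)$, whose side is $\gtrsim b_{u_g}$.

Conversely, two consecutive members of a chain share a cell of a partition that refines the one used in round $j_0$. Hence all the covariates of the chain lie in $V_{j_0}(X_{j_0})$. Lemma \ref{l:fail}b) therefore applies with $r=b$ and $H_N=\{h_{\tau_{n-1}}\le K_0b_n\text{ for all }n>N\}$.

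b) Necessity is Lemma \ref{l:fail}a). For sufficiency, we first show that the partition changes slowly. Fix a constant $M'$. The number of rewards arriving in $(s,s+M'\Lambda_s]$ is a sum of independent indicators with mean $O(\theta_s\Lambda_s)$, and $\theta_s\Lambda_s\ge\log s$. By the Chernoff bound \eqref{eq:chernoff} and the Borel--Cantelli lemma, this number is a.s.\ $O(\theta_s\Lambda_s)=o(q(s)b_s)$. On the other hand, each value $h_m$ with $m\asymp q(s)$ is repeated $\gtrsim q(s)b_s$ times. So, for large $s$, the number $1/h_{\tau_{n-1}}$ of cells per side increases by at most one over the rounds in $(s,s+M'\Lambda_s]$. In particular, this holds over each interval $(u_g,u_{g+2}]$ that follows a late seed.

Index the cells of the partition with $k$ cells per side by integer vectors $a$, so that cell $a$ is $\prod_l[a_l/k,(a_l+1)/k)$. When $k$ becomes $k+1$, we allow $W_n$ to move from index $a$ to any index in $a+\{0,1\}^d$. In coordinate $l$, the overlap of the old and new cells has length
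\[
\frac{k-a_l}{k(k+1)}\ \text{ if $a_l$ is kept},\qquad\frac{a_l+1}{k(k+1)}\ \text{ if $a_l$ is increased}.
\]
Both lengths are at least $\xi/(k+1)$ if the old cell lies in $B(x,\xi)$. Thus (ii) holds for any sequence of allowed moves that stays in $B(x,\varrho)$.

By Lemma \ref{l:delay}c), each arm has infinitely many seeds with $X_s\in B(x,\varrho/2)$. During stage $0$ take $W_n=V_n(X_s)$. This makes only allowed moves, since $\lfloor(k+1)y\rfloor-\lfloor ky\rfloor\in\{0,1\}$ for $y\in(0,1)$. At each later change from $k$ to $k+1$, increase $a_l$ if $a_l<\lfloor kx_l\rfloor$, keep it if $a_l>\lfloor kx_l\rfloor$, and replace it by $\lfloor(k+1)x_l\rfloor$ in case of equality. The gap $|a_l-\lfloor kx_l\rfloor|$ never increases. It reaches zero, because the increments of $\lfloor kx_l\rfloor$ take each of the values $0$ and $1$ infinitely often. Thus (i) holds. As the gaps do not increase, every $W_n$ lies within distance $\|X_s-x\|+2h_{\tau_s}$ of $x$, which is at most $\varrho$ for large $s$.
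\end{proof}

\subsection{Kernel Regression}

With a kernel, a good arm can advance by a fraction of the bandwidth in every stage. Let $\{\underline D_n\}$ be any regular sequence with $1\le\underline D_n\le1+d_n$ a.s.; one may always take $\underline D_n=1$. Put $\underline\Lambda_n=\underline D_n+1/(\theta_nb_n^d)$ and
\[
\rho_n=\min\Big\{1,\sum_{k\ge n}\frac{b_k}{\Lambda_k}\Big\},\qquad\bar\rho_n=\min\Big\{1,\sum_{k\ge n}\frac{b_k}{\underline\Lambda_k}\Big\}.
\]
Up to constants, these are our lower and upper bounds for the distance that an arm can travel after round $n$.

\begin{theorem}\label{t:kernel}
Suppose Assumptions \ref{a:mean}--\ref{a:band} hold and kernel regression is used.
\begin{enumerate}[a)]
\item Let $\sum_nb_n/\Lambda_n=\infty$. Then $\eta_1$ is strongly consistent if and only if $\sum_n\theta_n\pi_n=\infty$, and $\eta_2$ is strongly consistent if and only if $\sum_m\pi_m=\infty$.
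\item In general, either strategy is strongly consistent if $S(\rho)=\infty$ a.s., and is not strongly consistent if $S(\bar\rho)<\infty$ a.s.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:kernel}.
\end{proof}

For i.i.d.\ delays, the hypothesis of a) is $\sum_nh_n^{d+1}/\log(n+1)=\infty$. It holds for $h_n=n^{-\alpha}$ with $\alpha\le1/(d+1)$, and hence for the usual choices $n^{-1/(d+2)}$ and $n^{-1/(d+4)}$. In b), if $\underline D_n\asymp D_n$, then $\Lambda_n$ and $\underline\Lambda_n$ differ by at most a logarithmic factor. If also $\Lambda_n\asymp D_n$, then $\rho_n\asymp\bar\rho_n$ and the two series converge together. No continuity of $K$ is required.

\subsection{Arbitrary delays}\label{s:arb}

Without any regularity of the delays or the bandwidths, the conclusions of Theorems 2 and 3 of \citet{AY2} hold under one condition for both estimators.

\begin{theorem}\label{t:arb}
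Suppose Assumptions \ref{a:mean}--\ref{a:error} hold. Let the delays have any joint law for which $m_0<\infty$ and $\tau_n\to\infty$ a.s. Use the histogram method, or kernel regression with a Lipschitz kernel. If
\begin{equation}\label{eq:arb}
\frac{h_{\tau_n}^d}{\log\tau_n}\sum_{j:\,t_j\le n}p_j\to\infty\quad\text{a.s.},
\end{equation}
then $\sup_x|\hat f_{i,n}(x)-f_i(x)|\to0$ a.s.\ for each $i$, and the strategy is strongly consistent. Condition \eqref{eq:arb} holds for $\eta_1$ if $\tau_nh_{\tau_n}^d\pi_n/\log\tau_n\to\infty$ a.s., and for $\eta_2$ if $mh_m^d\pi_m/\log m\to\infty$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:arb}.
\end{proof}

Compared with \eqref{eq:old}, the products $h^d\pi^2$ and $h^{2d}\pi^4$ both become $h^d\pi$, and $\log n$ becomes $\log\tau_n$. The condition for $\eta_2$ does not refer to the delays, so it can be met with no knowledge of them. To see the relation, note that $\tau_n\gtrsim q(n)$ in the setting of \eqref{eq:old}. Hence \eqref{eq:old} implies \eqref{eq:arb} whenever $mh_m^d$ (for $\eta_1$) or $mh_m^d\pi_m$ (for $\eta_2$) is nondecreasing up to a constant factor. The proofs of \citet{AY2} use monotonicity of this kind when they replace $\tau_n$ by $q(n)$.

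\subsection{Strategy $\eta_1$ versus Strategy $\eta_2$}

Since $\pi_{\tau_{n-1}}\ge\pi_n$, each series $S(r)$ is at least as large for $\eta_2$ as for $\eta_1$. So, wherever our criteria are exact, strong consistency of $\eta_1$ implies that of $\eta_2$. For i.i.d.\ delays, the criteria in Theorems \ref{t:hist} and \ref{t:kernel}a) are the same for the two strategies. They differ when the fraction of observed rewards vanishes.

\textbf{Illustration 1.} Let $d_n=\lceil n^\gamma\rceil$ with probability $n^{\nu-1}$ and $d_n=\infty$ otherwise, where $0\le\gamma<1$ and $0<\nu\le1$. Let $h_m\asymp m^{-\alpha}$ with $0<\alpha<1/d$, and let $\pi_m\asymp m^{-a}$ with $a>0$. Then $q(n)\asymp n^\nu$ and $b_n\asymp n^{-\nu\alpha}$. With $D_n=\underline D_n=\lceil n^\gamma\rceil$, both $\rho_n$ and $\bar\rho_n$ equal $n^{-\nu\chi+o(1)}$, where
\[
\chi=\max\Big\{0,\ (d+1)\alpha-1,\ \alpha-\frac{1-\gamma}{\nu}\Big\}<\alpha .
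\]
By Theorems \ref{t:hist} and \ref{t:kernel}, $\eta_2$ is strongly consistent for $a<a^*$ and is not for $a>a^*$, with $a^*$ as follows. The second row assumes $\alpha<\min\{1/(d+1),(1-\gamma)/\nu\}$. For $\eta_1$, every threshold is multiplied by $\nu$.
\begin{center}
\begin{tabular}{lcc}
\hline
Estimator & Range given by \eqref{eq:old} & Critical exponent $a^*$\\
\hline
Nested histogram & $a<(1-d\alpha)/2$ & $1-d\alpha$\\
Gradual histogram & $a<(1-d\alpha)/2$ & $1$\\
Kernel & $a<(1-2d\alpha)/4$ & $1-d\chi$\\
\hline
\end{tabular}
\end{center}
The three terms in $\chi$ correspond to unrestricted spread, spread limited by the supply of covariates, and spread limited by the wait for rewards. The first two rows show that histograms whose binwidths agree within a factor of two can have different critical exponents.

\textbf{Illustration 2.} In Illustration 1, take a kernel estimate with $\gamma=0$, $\nu=1/2$, $\alpha=1/(d+2)$ and $a=3/4$. Then $\chi=0$, so $\eta_2$ is strongly consistent. With the same sequences and the same delays, there are mean functions for which $\eta_1$ has linear regret with positive probability. \citet{AY2} argued that $\eta_1$ may explore too little under severe delays, and this example shows that it can lose consistency altogether.

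\section{Conclusion}

The exploration needed for a consistent allocation is determined by how far greedy pulls can carry a good arm. This distance is one cell for nested histograms. For kernels and gradual histograms it does not shrink to zero, as long as the bandwidths are not too small and the delays are not too long. In that case it is necessary and sufficient that infinitely many exploratory rewards be observed.

Some cases remain open. Theorem \ref{t:kernel}b) gives the critical exponent in Illustration 1, but in general it leaves a logarithmic gap. For irregular delays, and for histograms that are neither nested nor gradual, our only sufficient condition is that of Theorem \ref{t:arb}. Finally, our results are asymptotic, and they do not say that exploring near the threshold minimizes regret over a finite horizon.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{F} Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1:910--925.
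\end{thebibliography}

\appendix
\section{Appendix}

We use two standard facts. First, if $Z$ is a sum of independent indicators with mean $\mu$, then for $t>0$,
\begin{equation}\label{eq:chernoff}
P(Z\le\mu/2)\le e^{-\mu/8},\qquad P(Z\ge2\mu+t)\le e^{-t}.
\end{equation}
The second is the conditional Borel--Cantelli lemma \citep{F}. Let $Z_n\in[0,1]$ be $\cF_n$-measurable and put $\mu_n=\E(Z_n\mid\cF_{n-1})$. Then a.s.\ the series $\sum Z_n$ and $\sum\mu_n$ converge together, and where they diverge, the ratio of their partial sums tends to one. In particular,
\begin{equation}\label{eq:slln}
\frac1n\sum_{j\le n}(Z_j-\mu_j)\to0\quad\text{a.s.}
\end{equation}
The upper density of a set of rounds is the upper limit of its proportion among the first $n$ rounds. By \eqref{eq:slln}, forced pulls have density zero whenever $p_n\to0$. By the strong law of large numbers, $R_n\to1$ is a.s.\ equivalent to $n^{-1}\sum_{j\le n}(f^*(X_j)-f_{I_j}(X_j))\to0$.

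\subsection{Proofs of Lemmas \ref{l:conc} and \ref{l:delay}}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{l:conc}]
Expanding the exponential and using Assumption \ref{a:error} gives $\log\E e^{u\epsilon_j}\le v^2u^2/(2-2c|u|)$ for $|u|<1/c$. Let $t=\delta/(v^2+c\delta)$. Since $a_j^2\le a_j\le1$ and $\epsilon_j$ is independent of $\cG_{j-1}$,
\[
\log\E(e^{\pm ta_j\epsilon_j}\mid\cG_{j-1})\le\frac{v^2t^2a_j}{2(1-ct)}=\frac{t\delta a_j}2 .
\]
So $\exp(\pm t\sum_ja_j\epsilon_j-\frac{t\delta}2\sum_ja_j)$ has conditional mean at most one given $\cG_m$. On the event in question it is at least $e^{t\delta k/2}=e^{\kappa(\delta)k}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:delay}]
a) Regularity of $\{\theta_n\}$ gives $\theta_{2j-1}+\theta_{2j}\lesssim\theta_j$, so $q(2n)\lesssim q(n)$. The claims about $q(n)$, $b_n$ and $\Lambda_n$ now follow from Assumptions \ref{a:delay} and \ref{a:band}. Since $n\theta_n\to\infty$, the series $\sum\theta_n$ diverges along each residue class modulo $\ell$. Hence $m_0<\infty$ a.s.

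By the conditional Borel--Cantelli lemma, the number of rounds $j\le n$ with finite delay is asymptotic to $q(n)$, and the number of timely rounds $j\le n/2$ is $\gtrsim q(n)$. For large $n$, the rewards of the latter rounds are observed by time $n-1$. Thus $\tau_{n-1}\asymp q(n)$, and regularity of $\{h_m\}$ gives $h_{\tau_{n-1}}\asymp b_n$.

b) Let $a_m$ be $\pi_m$ or $\pi_mh_m^d$. By a), the corresponding series $S(1)$ or $S(b)$ converges together with $\sum_n\theta_na_{\tau_{n-1}}$. By the conditional Borel--Cantelli lemma, this converges together with $\sum_ma_{\tau_{j_m-1}}$, where $j_m$ is the $m$th round with finite delay. We have $\tau_{j_m-1}\asymp q(j_m)\asymp m$. As $\{a_m\}$ is nonincreasing, the last series converges together with $\sum_ma_m$. The claim for regular $\{\pi_m\}$ follows from a).

c) The conditional Borel--Cantelli lemma gives $\sum_s\one\{d_s\le D_s\}p_sr_s^d=\infty$ a.s. Condition on the delays. The events that round $s$ is a forced pull of arm $i$ with $X_s\in E_s$ are then independent, and have probabilities $\gtrsim p_sr_s^d$. The second Borel--Cantelli lemma, applied to the timely rounds, gives the claim.
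\end{proof}

\subsection{Proof of Theorem \ref{t:general}}\label{app:general}

Fix $\delta>0$. Call round $n$ \emph{uncovered} if $N_{i,n}(V_n(X_n))<C_\delta\log n$ for every $i\in G(X_n)$, and \emph{blind} if this inequality holds for $i=I_n$. By \eqref{eq:acc}, a late round that is not forced, uncovered or blind satisfies $f^*(X_n)-f_{I_n}(X_n)\le2\delta$. The $f_i$ are bounded and $\delta$ is arbitrary, so it suffices to show that uncovered rounds and blind rounds have density zero.

By Fubini's theorem, a.s.\ the convergence in \eqref{eq:local} holds for almost every $x$. By dominated convergence, $P(\text{round $n$ is uncovered}\mid\cF_{n-1})\to0$ a.s. So uncovered rounds have density zero by \eqref{eq:slln}.

To count blind rounds, fix a small $\varepsilon>0$ and consider an epoch $(N,2N]$, where $N$ is a power of two. Divide $[0,1]^d$ into small cubes of side $u=1/\lceil1/(\varepsilon b_N)\rceil$. Call round $n$ \emph{cut} if the small cube containing $X_n$ is not inside $V_n(X_n)$. For kernels, no late round is cut when $\varepsilon$ is small. For histograms, a cut round has $X_n$ within distance $u$ of a cell boundary. Given $\cF_{n-1}$, this has probability at most $2d\bar cu/h_{\tau_{n-1}}\lesssim\varepsilon$. By \eqref{eq:slln}, cut rounds have upper density $O(\varepsilon)$.

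Let $k=\lceil C_\delta\log(2N)\rceil$. Let $\theta$ be the minimum of $\theta_n$, and $D$ the maximum of $D_n$, over the epoch. Let $Z_n$ indicate that, among the earlier rounds of the epoch, fewer than $k$ were timely pulls of arm $I_n$ in the small cube containing $X_n$. With $T_n=\one\{d_n\le D_n\}$, and with sums taken over the epoch,
\[
\sum_nZ_nT_n\le\ell ku^{-d}=o(N\theta)
\]
by Assumption \ref{a:band}. The variable $Z_n$ is determined by $\cF_{n-1}$, $X_n$ and $U_n$. The variable $T_n$ is independent of these, and $\E e^{-T_n}\le e^{-\theta/4}$. Therefore $\E\exp(\sum_nZ_n(\theta/4-T_n))\le1$, and
\[
P\Big(\sum_nZ_n>\varepsilon N\Big)\le\exp\big(\ell ku^{-d}-\varepsilon N\theta/4\big).
\]
These bounds are summable over the epochs, so the rounds with $Z_n=1$ have upper density at most $2\varepsilon$.

Finally, a blind round that is not cut and has $Z_n=0$ must be one of the $D$ rounds that follow the $k$th timely pull, within the epoch, of its arm in its small cube. After those rounds all $k$ rewards are available. By \eqref{eq:chernoff} and a union bound over $O(N^2)$ choices, a.s.\ in every late epoch each small cube receives at most $2\bar cDu^d+4\log N$ covariates in any $D$ consecutive rounds. So the number of such blind rounds in the epoch is at most $\ell(2\bar cD+4u^{-d}\log N)=o(N)$. Blind rounds thus have upper density $O(\varepsilon)$, and we let $\varepsilon\to0$. \qed

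\subsection{Proof of Lemma \ref{l:route}}\label{app:route}

Call the arms in $G(x)$ good and the others bad. By continuity, there are $\delta,\varrho_0>0$ such that on $B(x,\varrho_0)$ the mean of every good arm exceeds that of every bad arm by at least $3\delta$. Fix $C\ge C_\delta$, and put
\[
\beta=1-e^{-\kappa(\delta/2)w_0}>0,\qquad J=\lceil6\ell/\beta\rceil,\qquad k_u=\lceil C\log(2u)\rceil .
\]
We take $M=(2J+1)M_0$, where the integer $M_0$ is chosen in Step 1.

\textbf{Step 1: test rounds.} Split an interval $(u,u^+]$ into $2J+1$ consecutive blocks of $M_0\lceil\Lambda_u\rceil$ rounds, and call the $J$ even-numbered ones \emph{sampling blocks}. Take $M_0$ so large that $M_0\Lambda_u\ge D_n$ for $u\le n\le2u$. For large $u$, a timely reward from a sampling block then arrives by the end of the next block. A timely reward from round $u$ arrives by the end of the first block.

Call round $n$ \emph{useful} if it is timely and $U_n>1/2$. Late useful rounds are not forced. Every cube in $[0,1]^d$ of side at least $\zeta b_u$ contains a cube of the grid with side $1/\lceil3/(\zeta b_u)\rceil$, and this grid has $o(u)$ cubes. The number of useful rounds in a given sampling block with covariate in a given grid cube is a sum of independent indicators. Its mean is at least $c'M_0\log u$, where $c'>0$ does not depend on $M_0$. Take $M_0$ so large that $c'M_0\ge24$ and $c'M_0/2>JC$.

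By \eqref{eq:chernoff} and the Borel--Cantelli lemma, a.s.\ for all large $u$, every cube $A\subset[0,1]^d$ of side at least $\zeta b_u$ receives at least $Jk_u$ useful rounds in each sampling block of $(u,u^+]$. The first $Jk_u$ of them in each sampling block are the \emph{test rounds} of $A$. These $J^2k_u$ rounds are $\cG$-measurable. Call a test round $n$ \emph{favorable} if $\hat f_{i,n}(X_n)\ge f_i(X_n)-\delta$ for some good arm $i$.

\textbf{Step 2: favorable rounds yield good observations.} Consider stage $g$ of a route in $B(x,\varrho_0)$ that starts late enough for \eqref{eq:acc} and Step 1 to apply. Write $k=k_{u_g}$. We claim that if at least a fraction $\beta/2$ of the test rounds of $A_g$ in this stage are favorable, then
\begin{equation}\label{eq:stock}
\max_{i\in G(x)}N_{i,n}(A_g)\ge k\ge C\log n\qquad\text{for all $n$ in stage $g+1$}.
\end{equation}
Suppose that a bad arm $i'$ is pulled in at least $k$ test rounds of one sampling block. In a test round $n$ of a later sampling block, these $k$ rewards are available, and their covariates lie in $A_g\subset V_n(X_n)$ by (R1). By \eqref{eq:acc}, $\hat f_{i',n}(X_n)\le f_{i'}(X_n)+\delta\le f_i(X_n)-2\delta$ for every good $i$. So $i'$ is not pulled in round $n$ if that round is favorable.

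It follows that each bad arm is pulled in at most $2Jk$ favorable test rounds. There are fewer than $k$ in each block before the first such sampling block, at most $Jk$ in that block, and none afterwards. There are at least $\beta J^2k/2\ge3\ell Jk$ favorable test rounds, so good arms are pulled in at least $\ell Jk$ of them. One good arm is therefore pulled in at least $k$ test rounds, and these rewards arrive by time $u_{g+1}$. As $u_{g+2}\le2u_g$, this proves \eqref{eq:stock}.

\textbf{Step 3: infinitely many seeds succeed.} Fix a good arm $i$. By hypothesis we can choose, $\cG$-measurably, seeds $s_1<s_2<\cdots$ of arm $i$ such that $s_l$ has a route in $B(x,\min\{\varrho_0,1/l\})$. We take them late enough for Step 1, which is a $\cG$-measurable requirement. Let $F_l$ be the fraction of favorable test rounds in stage $0$ of the $l$th route.

Fix $m$. Almost surely, none of $X_1,\dots,X_m$ equals $x$. Hence, for all $l$ beyond a finite $\cG$-measurable index, every test round $n$ of that stage has two properties. First, $w_n(X_n,X_j)=0$ for all $j\le m$. Second, $|f_i(y)-f_i(X_n)|\le\delta/2$ whenever $w_n(X_n,y)>0$.

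For such a round, the weights $a_j=w_n(X_n,X_j)\one\{t_j\le n-1,I_j=i\}$ sum to at least $w_0$. This is because the reward of the seed has arrived, and $X_{s_l}\in V_n(X_n)$ by (R1). If the round is not favorable, then $-\sum_{j>m}a_j\epsilon_j>(\delta/2)\sum_{j>m}a_j$. The index $n$ is $\cG$-measurable, so Lemma \ref{l:conc} bounds the probability of this event, given $\cG_m$, by $1-\beta$.

Thus $\E(F_l\mid\cG_m)\ge\beta$ for all large $l$. Since $F_l\le1$, it follows that $P(F_l\ge\beta/2\mid\cG_m)\ge\beta/2$ for all large $l$. Let $\mathcal E$ be the event that $F_l\ge\beta/2$ for infinitely many $l$. By the reverse Fatou lemma, $P(\mathcal E\mid\cG_m)\ge\beta/2$ a.s., for every $m$. By L\'evy's zero--one law, $P(\mathcal E\mid\cG_m)\to\one_{\mathcal E}$ a.s.\ as $m\to\infty$. Hence $P(\mathcal E)=1$.

\textbf{Step 4: following the route.} On $\mathcal E$, take a seed with $F_l\ge\beta/2$ that is late enough for Step 2. Then \eqref{eq:stock} holds for $g=0$. Suppose it holds for some $g$. For every test round $n$ of $A_{g+1}$ in stage $g+1$, (R1) gives $A_g\subset V_n(X_n)$, so the round is favorable by \eqref{eq:acc}. Step 2 now gives \eqref{eq:stock} for $g+1$. So \eqref{eq:stock} holds for all $g$. By (R2), $\max_{i\in G(x)}N_{i,n}(V_n(x))\ge C\log n$ for all large $n$. Letting $C\to\infty$ along the integers proves \eqref{eq:local}. \qed

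\subsection{Proof of Lemma \ref{l:fail}}\label{app:fail}

Take any mean-zero errors with $|\epsilon_j|\le1$, and let $f_i\equiv1$ for $i<\ell$. Then $\hat f_{1,n}\ge0$, so by the rule for ties,
\begin{equation}\label{eq:positive}
\hat i_n(y)=\ell\quad\Longrightarrow\quad\hat f_{\ell,n}(y)>0 .
\end{equation}
In each case we choose $f_\ell$ and find an event of positive probability on which, for all large $n$, the set $\{y:f_\ell(y)\ge2,\ \hat i_n(y)\ne\ell\}$ has volume at least $1/4$. On that event the conditional probability, given $\cF_{n-1}$, of a regret of at least $1$ in round $n$ is at least $(1-\ell p_n)\underline c/4$. By \eqref{eq:slln}, $R_n$ does not tend to $1$ there.

Let $\mathcal S$ be the set of forced pulls with finite delay. By the conditional Borel--Cantelli lemma, $S(r)<\infty$ implies $\sum_{j\in\mathcal S}r_j^d<\infty$ a.s. We write $y_1$ for the first coordinate of $y$.

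a) Let $f_\ell(y)=\max\{0,8y_1-4\}$. The set $\mathcal S$ is a.s.\ finite. So for some $N$, with positive probability, $m_0\le N$, $\ell p_n\le1$ for all $n>N$, and $\mathcal S\subset[1,N]$. This event depends only on the delays and the $U_j$. It is independent of the event that $X_{j,1}\le1/2$ and $\epsilon_j\le0$ for all $j\le N$, which also has positive probability.

On the intersection, the rewards of arm $\ell$ from the first $N$ rounds are nonpositive. By \eqref{eq:positive} and induction on $n>N$, no other reward of arm $\ell$ is ever observed, and $\hat i_n(y)\ne\ell$ for all $y$. As $f_\ell\ge2$ on $\{y_1\ge3/4\}$, this is the required event.

b) Let $f_\ell\equiv2$. Choose $K_1$ such that a.s.\ $Lh_{\tau_{n-1}}\le K_1r_n$ for all large $n$, and put $K_2=K_0+2K_1$. Choose a power of two $N$ so large that $K_2r_N\le1/4$ and that, with positive probability, all of the following hold:
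\[
H_N;\qquad m_0\le N;\qquad\ell p_n\le1\text{ and }Lh_{\tau_{n-1}}\le K_1r_n\text{ for all }n>N;\qquad\sum_{j\in\mathcal S,\,j>N}(2K_2r_j)^d\le\frac14 .
\]
This event is independent of $X_1,\dots,X_N$. We intersect it with the event that $X_{j,1}\le1/4$ for all $j\le N$.

Suppose $n>N$ and $\hat i_n(y)=\ell$. By \eqref{eq:positive}, there is a pull $j$ of arm $\ell$ with $t_j\le n-1$ and $w_n(y,X_j)>0$. If $j>N$ and $j\notin\mathcal S$, then $\hat i_j(X_j)=\ell$, and we repeat the argument from $(j,X_j)$. The process stops at a round $j'$ with $j'\le N$ or $j'\in\mathcal S$, and the pulls after round $N$ that it visits form a chain. If $j'>N$, then $\|y-X_{j'}\|\le K_1r_n+K_0r_{j'}\le K_2r_{j'}$. If $j'\le N$, there is at most one further step, and $\|y-X_{j'}\|\le K_2r_N\le1/4$. Hence, for all $n>N$,
\[
\{y:\hat i_n(y)=\ell\}\subset\{y:y_1\le1/2\}\cup\bigcup_{j\in\mathcal S,\,j>N}B(X_j,K_2r_j).
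\]
The right side covers a volume of at most $3/4$ in $[0,1]^d$. \qed

\subsection{Proof for consistency using Kernel Regression}\label{app:kernel}

\begin{proof}[Proof of Theorem \ref{t:kernel}]
In a) we have $\rho_n\equiv1$, so a) follows from b), Lemma \ref{l:fail}a) and Lemma \ref{l:delay}b). We prove b).

\textbf{Sufficiency.} Fix $x\in(0,1)^d$. Choose $\zeta>0$ such that a.s., for all large $u$, we have $3\zeta b_u\le L_1h_{\tau_{n-1}}$ for $u<n\le2u$. Let $M$ be given, and let $\varrho$ be small enough that $B(x,\varrho)\subset[0,1]^d$. By regularity, $\sum_{u_g\le n<u_{g+1}}b_n/\Lambda_n\lesssim Mb_{u_g}$. So there is $c_M>0$ such that $\sum_{g\ge0}\zeta b_{u_g}>c_M\rho_s$ for every large starting time $u_0=s$.

By Lemma \ref{l:delay}c), each arm has infinitely many seeds with $\|X_s-x\|\le\min\{\varrho/2,c_M\rho_s\}$. For such a seed let $z_0=X_s$. Obtain $z_{g+1}$ by moving from $z_g$ straight toward $x$ through the distance $\min\{\zeta b_{u_g},\|z_g-x\|\}$. Then $z_g=x$ for all large $g$. Put $A_g=B(z_g,\zeta b_{u_g})$. For large $s$, these cubes lie in $B(x,\varrho)$.

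The set $A_{-1}\cup A_0=A_0$ has diameter $2\zeta b_s$. For $g\ge1$, the set $A_{g-1}\cup A_g$ has diameter at most $3\zeta b_{u_{g-1}}$, and stage $g$ lies in $(u_{g-1},2u_{g-1}]$. So (R1) holds by the choice of $\zeta$. Since $x\in A_g$ for large $g$, (R2) holds too. Lemma \ref{l:route} and Theorem \ref{t:general} give strong consistency.

\textbf{Necessity.} If $\sum_nb_n/\underline\Lambda_n=\infty$, then $\bar\rho_n\equiv1$ and Lemma \ref{l:fail}a) applies. Otherwise $\bar\rho_n\downarrow0$. Since $\underline D_n\le1+D_n$, we have $\underline\Lambda_n=o(n)$, and regularity gives $\bar\rho_n\gtrsim nb_n/\underline\Lambda_n\gtrsim b_n$. We verify the remaining hypothesis of Lemma \ref{l:fail}b) by counting paths, as is customary in first-passage percolation.

Choose $L'$ such that a.s., for every large power of two $N$,
\begin{equation}\label{eq:step}
Lh_{\tau_{n-1}}\le L'b_N\qquad\text{for }N<n\le2N .
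\end{equation}
Consider increasing sequences of $k+1$ rounds in $(N,2N]$ that have finite delays and whose consecutive covariates are within distance $L'b_N$. For a constant $K_3$, their expected number is at most
\[
\binom N{k+1}\Big(\max_{N<n\le2N}\theta_n\Big)^{k+1}\big(\bar c(2L'b_N)^d\big)^k\le N\Big(\frac{K_3N\theta_Nb_N^d}k\Big)^k .
\]
For $k=\lceil eK_3N\theta_Nb_N^d\rceil$ this is at most $Ne^{-k}$, which is summable by Assumption \ref{a:band}. Let $H_N$ be the event that, in the epoch $(N,2N]$ and in every later epoch, \eqref{eq:step} holds and no such sequence exists. This event is determined by the delays and $\{X_j:j>N\}$, and $P(H_N)\to1$.

On $H_N$, a chain has $O(N'\theta_{N'}b_{N'}^d)$ members in each epoch $(N',2N']$ with $N'\ge N$. It also has $O(N'/\underline D_{N'})$ members there, since $j_l-j_{l-1}\ge1+d_{j_{l-1}}\ge\underline D_{j_{l-1}}$. So it has $O(N'/\underline\Lambda_{N'})$ members in that epoch, and a step into any of them has length at most $L'b_{N'}$. For a chain with $j_0>N$ and $N$ large, summing over the powers of two $N'\ge j_0/2$ gives
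\[
\|X_{j_k}-X_{j_0}\|\lesssim\sum_{N'}\frac{N'b_{N'}}{\underline\Lambda_{N'}}\lesssim\sum_{N'}\ \sum_{2N'<n\le4N'}\frac{b_n}{\underline\Lambda_n}\le\bar\rho_{j_0},
\]
with nonrandom constants. Lemma \ref{l:fail}b) applies with $r=\bar\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{t:arb}}\label{app:arb}

Condition on the delays and fix an arm $i$. All times $n$ with the same value $m=\tau_n$ have the same set of observed rounds and the same estimator $\hat f_{i,n+1}$. We may therefore apply the Borel--Cantelli lemma along the values $m$ taken by $\tau_n$. Put
\[
W_m(x)=\sum_{j:\,t_j\le n,\,I_j=i}w_{n+1}(x,X_j),\qquad\Xi_m(x)=\sum_{j:\,t_j\le n,\,I_j=i}w_{n+1}(x,X_j)\epsilon_j .
\]
By \eqref{eq:arb}, $h_m^{-d}\le m$ for large $m$. So there is a grid of $O(m)$ cubes, of side $\asymp h_m$, such that every $V_{n+1}(x)$ contains one of them. The number of observed forced pulls of arm $i$ in a grid cube is a sum of independent indicators, with mean $\gtrsim h_m^d(\sum_{j:t_j\le n}p_j-O(1))$. By \eqref{eq:arb}, \eqref{eq:chernoff} and a union bound,
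\begin{equation}\label{eq:denominator}
\inf_xW_m(x)/\log m\to\infty\quad\text{a.s.}
\end{equation}

For the histogram, let $\mathcal N_m$ contain one point of each cell. For the kernel, let it be an $h_mm^{-3}$-net of $[0,1]^d$ with $O(m^{3d+1})$ points. Fix $\delta>0$, and apply Lemma \ref{l:conc} with $k=(3d+3)\log m/\kappa(\delta)$. Together with \eqref{eq:denominator}, it shows that a.s., for all large $m$, $|\Xi_m|\le\delta W_m$ on $\mathcal N_m$. For the histogram this covers all $x$.

For the kernel, $\E|\epsilon_j|\le v$, so the sum of the $m$ observed $|\epsilon_j|$ exceeds $m^3$ with probability at most $v/m^2$. Almost surely this happens for only finitely many $m$. Moving $x$ to the nearest point of $\mathcal N_m$ changes each weight by $O(m^{-3})$, and so changes $W_m$ and $\Xi_m$ by $O(1)$. By \eqref{eq:denominator}, $\limsup_m\sup_x|\Xi_m(x)|/W_m(x)\le\delta$.

As $\delta$ is arbitrary and $f_i$ is uniformly continuous, $\sup_x|\hat f_{i,n}(x)-f_i(x)|\to0$ a.s.\ for both estimators. The regret in a late round that is not forced is at most $2\max_i\sup_x|\hat f_{i,n}(x)-f_i(x)|$, and forced pulls have density zero. Hence $R_n\to1$ a.s. The last assertion of the theorem holds because, for $j\le n$, we have $p_j\ge\pi_n$ under $\eta_1$ and $p_j\ge\pi_{\tau_n}$ under $\eta_2$. \qed

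\end{document}
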